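# An Efficiency Bound for Treatment Effect Estimation using Non-Exchangeable External Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Small randomized controlled trials (RCTs) are often supplemented with external controls, of which only an unknown part may be comparable to the trial population. Existing approaches try to select that part. We show that selection can be impossible, and that borrowing can succeed without it. Consider an additive treatment effect and an outcome model that is too complex to learn from the trial but simple relative to the external sample. Let $\sigma^2$ be its residual variance, and let $D$ bound the Kullback–Leibler divergence of the trial's control distribution from the external one. We construct an estimator whose normalized asymptotic variance is at most $\sigma^2e^{2D}$, and we prove that this is the exact minimax variance for every linear outcome model in this regime. No further condition is placed on the covariates, the errors or the outliers. In particular, if any fraction $\alpha>0$ of the external controls is comparable, the variance is at most $\sigma^2/\alpha^2$. The estimator learns its influence function from the external controls. It needs none of $\sigma$, $D$ and $\alpha$, and its confidence intervals are asymptotically valid uniformly over all external distributions. For Gaussian linear models with a comparable fraction $\alpha$, we also find the exact minimax variance, $\sigma^2(\alpha+\alpha^{-1})^2/4$.

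## 1 Introduction

Randomization removes confounding, but a small RCT still estimates a treatment effect imprecisely. Baseline covariates can explain much of the outcome variation, provided that their relation to the outcome can be learned. A trial with a few hundred patients cannot fit a rich outcome model. A registry or a historical database often can, which is one of the main attractions of external controls.

External populations are heterogeneous, so they are rarely exchangeable with the trial as a whole. Yang, Li and Wu [1] therefore borrow at the individual level. They rank external controls by their influence on the outcome model fitted in the trial, and they choose the number to borrow by an estimated mean squared error. Their theory describes the bias and variance for a given borrowed set. It leaves open how much precision can be guaranteed when the comparable individuals are unknown and the others are arbitrary.

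*This paper answers that question for additive treatment effects. There are two tasks: (a) to construct an estimator that benefits from comparable external controls even when they cannot be identified, and (b) to determine the smallest variance that any borrowing approach can guarantee.*

*For task (a)*, we borrow an influence function instead of a subset of samples. We fit a mixture of regressions to all external controls by maximum likelihood, smooth its score, and use the result as an estimating function in the trial. The trial tunes only one bandwidth. The main tool is a version of Stam's inequality for a misspecified density: if a predictive density has log-loss $L$ on the trial controls, then some bandwidth gives variance at most about $e^{2L}/(2\pi e)$.

*For task (b)*, we prove matching lower bounds. They hold for all estimators, including those that know the external distribution exactly.

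Our contributions are as follows.

- We show that no outcome model has bounded worst-case prediction error, however the external controls are selected (Proposition 1).
- We propose an estimator with uniformly valid confidence intervals and variance at most $\sigma^2e^{2D}$, whatever the complexity of the outcome model relative to the trial (Theorem 1).
- We prove that $\sigma^2e^{2D}$ is the efficiency bound when the external sample can learn the outcome model and the trial cannot (Theorem 2).
- We find the exact price of a non-comparable fraction in the Gaussian linear model (Theorem 3).

## 2 Related Work

Selective borrowing has been based on the adaptive lasso [2], conformal $p$-values [3], and influence scores [1], the last recently combined with outcome calibration [4]. Limits on the gains from pooling possibly biased data are established in [5, 6]. Yao and Yin [7] develop minimax adaptation for discrepancies that are of order $n^{-1/2}$ after a finite-dimensional component is removed. Prognostic score adjustment [8] is closest to our use of the data. It is valid for any historical sample, and it is efficient under a constant effect when the historical model is consistent for the trial population. We instead allow a discrepancy of fixed size and arbitrary form. Nonlinear estimating functions for additive effects are used in [9, 10].

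Combining a few trusted samples with a largely corrupted dataset is known as semi-verified or list-decodable learning [11]. For Gaussian linear regression, short lists attain error of order $\sigma/\alpha$ up to logarithms [12]. For a Gaussian mean with known covariance, lists of dimension-free size attain any accuracy [13]. Theorem 3 uses the greedy construction and the mass-counting idea of this literature. It finds a positive limit, with an exact constant, for regression with unknown covariance.

Our tools also have classical sources. Stam's inequality [14] compares the entropy and Fisher information of one density. The derivative of relative entropy under Gaussian smoothing appears in [15, 16], and the connection between score matching and the variance of M-estimators is developed in [17]. Smoothed scores in adaptive estimation go back to [18]. The optimality condition for mixture likelihoods is from [19]; see [20] for mixtures of regressions. To our knowledge, the variance bound in Lemma 1 and the resulting efficiency bounds for borrowing are new.

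## 3 Preliminaries

Let $X\in\mathcal X$ be the covariates, $A\in\{0,1\}$ the treatment, and $Y(0),Y(1)$ the real potential outcomes, with $Y=Y(A)$. Let $P$ be the law of $(X,Y(0))$ in the RCT population. The RCT has $n_0$ controls and $n_1$ treated units, where $n=n_0+n_1$ and $n_1/n\to\gamma\in(0,1)$. Put
$$\omega^2=1/n_0+1/n_1 .$$
The external controls $\{(X_j,Y_j):j\in\mathcal O\}$ are $N$ independent draws from an unknown law $Q$.

**Assumption 1 (Randomization).** Given the assignments, the RCT units are independent, and those in arm $a$ follow the law of $(X,Y(a))$. The RCT is independent of the external controls.

**Assumption 2 (Additive effect).** For some $\tau\in\mathbb R$, the pair $(X,Y(1)-\tau)$ has law $P$.

Thus $\tau$ is the average treatment effect (ATE) whenever the means exist. Both assumptions are in force except in Proposition 2, which shows that Assumption 2 cannot simply be dropped.

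The analyst chooses a class $\mathcal F$ of measurable outcome models, closed under adding constants. We assume that the subgraphs $\{(x,y):y<f(x)\}$ have VC dimension $d$. For measurability, every $f\in\mathcal F$ is assumed to be a pointwise limit of a sequence from a fixed countable subclass. Any $d$-dimensional linear space containing the constants qualifies, and we call such a class *linear*. The class need not contain the true regression function. The objects $\mathcal X,\mathcal F,d,N,P,Q,\tau$ may all change with $n$.

For fixed $\sigma>0$ and $D\ge0$, define
$$\mathcal M(\sigma,D)=\Big\{(P,Q,\tau):\ \inf_{f\in\mathcal F}\mathbb E_P\{Y-f(X)\}^2\le\sigma^2,\quad \mathrm{KL}(P\|Q)\le D\Big\}.$$
An oracle who adjusts for the best $f$ has variance at most $\sigma^2\omega^2$. The amount of outcome variation explained by the covariates is unrestricted.

The divergence accommodates individual-level comparability. Suppose that $Q=\alpha Q_{\mathcal S}+(1-\alpha)H$, where $Q_{\mathcal S}$ is a subpopulation and $H$ is arbitrary. Since $Q\ge\alpha Q_{\mathcal S}$,
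$$\mathrm{KL}(P\|Q)\le\log(1/\alpha)+\mathrm{KL}(P\|Q_{\mathcal S}).\tag{1}$$
The last term measures covariate shift and outcome drift within the subpopulation. We write $\mathcal M_{\rm mix}(\sigma,\alpha)$ for the class in which the divergence condition is replaced by $Q\ge\alpha P$. In this class a fraction $\alpha$ of the external controls is fully comparable, and $\mathcal M_{\rm mix}(\sigma,\alpha)\subset\mathcal M(\sigma,\log(1/\alpha))$.

Throughout, $Z$ is an independent standard normal variable and $\varphi_v$ is the $N(0,v)$ density. A class has *minimax variance* $v$ if
$$\inf_{\hat\tau}\ \sup_{(P,Q,\tau)}\ \mathbb E\,\ell\{(\hat\tau-\tau)/\omega\}\ \longrightarrow\ \mathbb E\,\ell(\sqrt v\,Z)$$
for every bounded, continuous, even loss $\ell\ge0$ that is nondecreasing on $[0,\infty)$. Truncated squared error is an example. The infimum includes randomized estimators. For $v=\infty$ the limit is read as $\sup\ell$.

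## 4 Motivation

Consider the augmented inverse probability weighting (AIPW) estimator with fixed working models $m_0,m_1$. It equals the difference in means of $Y-m(X)$, where $m=(n_1m_0+n_0m_1)/n$. Its variance is therefore $\omega^2\mathrm{Var}_P\{Y-m(X)\}$. One might hope to make this small by selecting the comparable external controls and fitting $m$ to them. In general this cannot be done.

**Proposition 1 (Limitation of sample selection).** Let $\mathcal F$ be linear with $d/n\to\infty$, and let $0<\alpha<1$. For all large $n$, every $N$, and every outcome model $\hat m$ computed from the RCT and the external controls,
$$\sup_{\mathcal M_{\rm mix}(\sigma,\alpha)}\mathbb E\big[\mathrm{Var}_P\{Y-\hat m(X)\}\big]=\infty ,$$
where the variance is over a new draw from $P$.

In the proof, the external outcomes form two distant clusters at many covariate values. Only one cluster is comparable, and the trial visits too few of these values to reveal which. Every score for comparability faces this ambiguity, even if 99% of the external controls are comparable.

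The ambiguity need not prevent estimation of $\tau$. A trial participant's own outcome shows which cluster that participant belongs to, and the displacement from its center is informative about the effect. Exploiting this requires an influence function that is nonlinear in $Y$.

## 5 Adaptive Borrowing via a Learned Influence Function

Put $M=\max\{2,\log\min(n,N/d)\}$. Let $\mathcal Q$ be the set of finite mixtures of regressions
$$q(y\mid x)=\sum_k w_k\,\varphi_{1/M}\{y-f_k(x)\},\qquad f_k\in\mathcal F,\quad w_k\ge0,\quad \sum_kw_k=1 .$$
For $t\ge0$, let $q_t$ be the same mixture with component variance $1/M+t$. With primes denoting derivatives in $y$, define
$$g_t(x,y)=q_t(y\mid x)+\frac1M,\qquad s_t=-\frac{g_t'}{g_t},\qquad \psi_t(x,y)=\mathbb E\,s_t(x,y+\sqrt t\,Z).$$
Let $a_t=\mathbb E_P\psi_t'$ and $b_t=\mathrm{Var}_P\,\psi_t$. The sandwich variance for an estimator that balances $\psi_t$ between the two arms is $\omega^2b_t/a_t^2$. Our first lemma controls it through the log-loss
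$$L(q)=-\mathbb E_P\log\{q(Y\mid X)+1/M\}.$$

**Lemma 1 (Stam's inequality under misspecification).** For every law $P$ and every $q\in\mathcal Q$,
$$\sup_{0\le t\le M}\frac{a_t^2}{b_t+M^{-2}}\ \ge\ 2\pi e\,\exp\{-2L(q)-11M^{-1/4}\}-\frac1M .$$

The classical inequality concerns the score of the true density, which the trial cannot learn. Lemma 1 concerns a known one-parameter family of functions, and it assumes no relation between $q$ and $P$.

To obtain a small log-loss, we maximize $\sum_{j\in\mathcal O}\log\{q(Y_j\mid X_j)+1/M\}$ approximately. Specifically, let $\hat q\in\mathcal Q$ satisfy
$$\frac1N\sum_{j\in\mathcal O}\frac{q(Y_j\mid X_j)+1/M}{\hat q(Y_j\mid X_j)+1/M}\le1+\frac1M\qquad\text{for all }q\in\mathcal Q.\tag{2}$$
Such a $\hat q$ exists. The vectors of fitted values form a bounded convex set, and at the maximizer over its closure the first-order condition is (2) with right side 1. All sufficiently close points then satisfy (2). Rational mixtures from the countable subclass give a measurable choice.

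**Lemma 2 (Log-loss of the external fit).** There is an absolute constant $C$ such that, on $\mathcal M(\sigma,D)$, with probability at least $1-CM^4\sqrt{d/N}$,
$$L(\hat q)\le\tfrac12\log\{2\pi e(\sigma^2+1/M)\}+D+2/M .$$

Lemma 2 does not require $Q$ to be a mixture of regressions, or $\hat q$ to be consistent. The two lemmas suggest the following procedure.

**Step 1 (Fit).** Compute $\hat q$ from the external controls, and form the functions $\psi_t$ from it.

**Step 2 (Tune).** Set aside $\lceil n^{3/4}\rceil$ RCT controls as a pilot sample. On it, compute the mean $\hat a_t$ of $\psi_t'$ and the empirical variance $\hat b_t$ of $\psi_t$. Put
$$\hat V=\min_{t\in[0,M]\cap n^{-1}\mathbb Z}\ (\hat b_t+M^{-2})/\hat a_t^2 .$$
Write $\psi,\hat a,\hat b$ for the quantities at a minimizer. Let $\mathcal C$ denote the remaining controls and $\mathcal T$ the treated units.

**Step 3 (Estimate).** The balancing equation can have several roots, so we first locate $\tau$. For $i\in\mathcal C\cup\mathcal T$, independently draw $Y_i^*\sim\hat q(\cdot\mid X_i)$. Let $\hat F_0,\hat F_1$ be the empirical distribution functions of $Y_i-Y_i^*$ in $\mathcal C$ and $\mathcal T$. Form the interval
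$$I=\Big\{s:\ \sup_u|\hat F_1(u+s)-\hat F_0(u)|\le n^{-2/5}\Big\}.$$
If $I$ is empty, $I$ is longer than $n^{-1/3}$, or $\hat a=0$, report $\hat\tau=0$ and $\hat V=\infty$. Otherwise let $\tilde\tau$ be the midpoint of $I$, and put
$$\hat\tau=\tilde\tau+\frac1{\hat a}\bigg\{\frac1{|\mathcal T|}\sum_{i\in\mathcal T}\psi(X_i,Y_i-\tilde\tau)-\frac1{|\mathcal C|}\sum_{i\in\mathcal C}\psi(X_i,Y_i)\bigg\}.\tag{3}$$

## 6 Efficiency of Borrowing without Exchangeability

### 6.1 Validity and Variance of the Proposed Estimator

**Theorem 1 (Validity and efficiency).** The following hold as $n\to\infty$.

(a) For every $z>0$, with the supremum taken over all $P$, $Q$ and $\tau$,
$$\limsup_n\ \sup\ \mathbb P\big(|\hat\tau-\tau|>z\,\omega\,\hat V^{1/2}\big)\le\mathbb P(|Z|>z).$$

(b) If $N/d\to\infty$, then for all $\sigma>0$, $D\ge0$ and $\varepsilon>0$,
$$\sup_{\mathcal M(\sigma,D)}\mathbb P\big(\hat V>\sigma^2e^{2D}+\varepsilon\big)\to0 .$$

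No condition relates $d$ to $n$. By (1), the estimator attains the bound $\sigma^2\alpha^{-2}\exp\{2\,\mathrm{KL}(P\|Q_{\mathcal S})\}$ for every subpopulation $Q_{\mathcal S}$ of share $\alpha$. It thus balances the size of a subpopulation against its comparability without searching for it.

There is also a finite-sample test. The function $\psi$ is determined by the external controls and the pilot. Hence a permutation test on the values $\psi(X_i,Y_i-\tau_0A_i)$, $i\in\mathcal C\cup\mathcal T$, is valid for $\tau=\tau_0$ at every sample size.

### 6.2 The Efficiency Bound

**Theorem 2 (Exact minimax variance).** Let $\mathcal F$ be any linear class of dimension $d$, and let $\sigma,D>0$. The minimax variance of $\mathcal M(\sigma,D)$ equals
$$\begin{cases}\sigma^2, & \text{(i) if } d/n\to0,\ \text{for any } N\ge0,\\ \sigma^2e^{2D}, & \text{(ii) if } d/n\to\infty \text{ and } N/d\to\infty,\\ \infty, & \text{(iii) if } d/(n+N)\to\infty .\end{cases}$$
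In case (ii) it is attained by estimator (3), simultaneously for all $\sigma$ and $D$.

Case (i) agrees with the known limits on borrowing [5, 6]. If the trial can learn the outcome model itself, no borrowing rule improves the worst-case variance to first order.

Case (ii) is the main result. Here the trial alone has infinite minimax variance, by (iii) with $N=0$. External controls at any finite divergence reduce it to a finite multiple of the oracle variance, and that multiple is exactly $e^{2D}$.

The next result explains the role of Assumption 2.

**Proposition 2 (Unrestricted effects).** Let $\mathcal F$ be linear with $d/n^2\to\infty$, and let $0<\alpha<1$. Drop Assumption 2 and let $\tau$ be the ATE. Consider the models in which $Q\ge\alpha P$, $Y(a)\mid X\sim N(f_a(X),\sigma^2)$ with $f_0,f_1\in\mathcal F$, and $\mathbb E\{f_1(X)-f_0(X)\}^2\le n^{-1/4}$. For every $N$, every estimator and every $z>0$,
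$$\liminf_n\ \sup\ \mathbb P(|\hat\tau-\tau|>z\omega)\ge1/4 .$$

The oracle AIPW variance in these models is still $\sigma^2\omega^2\{1+o(1)\}$. Some structural restriction on the effect is therefore necessary for a guarantee like Theorem 1.

### 6.3 The Price of a Non-Comparable Fraction

On $\mathcal M_{\rm mix}(\sigma,\alpha)$, Theorem 1 gives variance at most $\sigma^2/\alpha^2$. We now solve the Gaussian subclass exactly. Let $\mathcal F$ be the affine functions on $\mathbb R^{d-1}$. Let $\mathcal G(\sigma,\alpha)\subset\mathcal M_{\rm mix}(\sigma,\alpha)$ consist of the models in which $P$ is a nondegenerate Gaussian law. Its mean and covariance are unknown, and the non-comparable controls remain arbitrary.

**Theorem 3 (Gaussian linear model).** Let $0<\alpha<1$, $d/n\to\infty$ and $N/d\to\infty$. The minimax variance of $\mathcal G(\sigma,\alpha)$ is
$$\sigma^2\Big(\frac{\alpha+\alpha^{-1}}2\Big)^2 .$$

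The inflation over the oracle is about 1.05 at $\alpha=0.8$ and 1.56 at $\alpha=0.5$. The estimator used in the proof depends on $\alpha$ and exploits Gaussianity. Since $(\alpha+\alpha^{-1})^2/4\ge1/(4\alpha^2)$, Theorem 3 also shows that the general bound $\sigma^2/\alpha^2$ cannot be improved by more than a factor of four.

## 7 A Synthetic Example

The following example can be computed exactly. In the trial, let
$$Y(0)=h(X)+\Delta\,\zeta(X)+Z,$$
where $\zeta(X)\in\{-1,1\}$ has mean zero. The external controls have the same covariate law, and their outcomes are an equal mixture of $N(h(X)\pm\Delta,1)$. Then $Q\ge P/2$, and $Q$ carries no information about $\zeta$. Adjusting for the external regression function $h$ gives normalized variance $1+\Delta^2$.

With $r=y-h(x)$, the external density is $\varphi_1(r)e^{-\Delta^2/2}\cosh(\Delta r)$. Its score is $\psi=r-\Delta\tanh(\Delta r)$. The functions $\psi'$ and $\psi^2$ are even in $r$, so their means under $P$ and $Q$ agree. Both means equal the Fisher information
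$$J=1-\Delta^2e^{-\Delta^2/2}\,\mathbb E\,\mathrm{sech}(\Delta Z)\ \ge\ 1-2/e .$$
The sandwich variance $1/J$ is therefore below $4=\alpha^{-2}$ for every $\Delta$. At $\Delta=4$ it is below 1.01, whereas regression adjustment gives 17.

## 8 Conclusion

External controls can carry a sharp efficiency guarantee without exchangeability and without identification of the comparable individuals. When only the external sample is large enough to learn the outcome model, a divergence $D$ costs exactly a factor $e^{2D}$ in minimax variance. An influence function learned from the external data attains this bound.

The results have several limitations. They are asymptotic, and we report no simulations. They require an additive effect, although the procedure can be applied separately within prespecified strata. Condition (2) can be expensive to enforce for large classes; Lemma 1 and Theorem 1(a) hold for any external fit in $\mathcal Q$, including a local optimum. The boundary regimes $d\asymp n$ and $N\asymp d$ are not covered, and the exact constant for $\mathcal M_{\rm mix}$ without Gaussianity remains open.

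## Appendix A: Technical Proofs

Constants $C$ may change from line to line. We use symmetrization, the contraction principle, and the following standard facts; see [21].

- On any $N$ points, the Rademacher average of a class of sets of VC dimension $d$ is at most $C\sqrt{d/N}$.
- For bounded $h$, the entropy inequality gives $\mathbb E_Ph\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^h$.

We have $g_t\ge1/M$, $|\partial_y^jg_t|\le C_jM^{(j+1)/2}$ and $\partial_tg_t=g_t''/2$. Also, $\partial_t\psi_t=\mathbb E(\partial_ts_t+s_t''/2)(x,y+\sqrt tZ)$. Hence, uniformly in $q,x,y,t$,
$$|\psi_t|+|\psi_t'|+|\psi_t''|+|\partial_t\psi_t|+|\partial_t\psi_t'|\le CM^C.\tag{A.1}$$

### Proof of Lemma 1

Let $\Lambda(t)=-\mathbb E\log g_t(X,Y+\sqrt tZ)$ with $(X,Y)\sim P$, so that $\Lambda(0)=L(q)$. Let $J\in[0,\infty)$ be the supremum in the lemma.

*First*, we bound the growth of $\Lambda$. The function $u=-\log g_t$ is bounded, has bounded derivatives, and satisfies $\partial_tu=(u''-u'^2)/2$. Differentiating the Gaussian expectation contributes a further $u''/2$. Since $u'=s_t$,
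$$\frac{d\Lambda}{dt}=a_t-\frac12\,\mathbb E\,s_t(X,Y+\sqrt tZ)^2 .$$
Given $(X,Y)$, the variable $s_t(X,Y+\sqrt tZ)$ has mean $\psi_t$. By Gaussian integration by parts, its covariance with $Z$ is $\sqrt t\,\psi_t'$. Its conditional second moment is thus at least $\psi_t^2+t\psi_t'^2$. Averaging gives
$$\frac{d\Lambda}{dt}\le a_t-\frac12(b_t+ta_t^2).$$
If $J>0$, substitute $b_t\ge a_t^2/J-M^{-2}$ and maximize over $a_t$. This yields
$$\frac{d\Lambda}{dt}\le\frac{J}{2(1+Jt)}+\frac1{2M^2}.$$
The bound also holds if $J=0$, because then $a_t=0$. Integrating over $[0,M]$,
$$\Lambda(M)\le L(q)+\tfrac12\log(1+JM)+1/(2M).\tag{A.2}$$

*Second*, we bound $\Lambda(M)$ from below. Fix $(x,y)$ and write $\varphi=\varphi_1$ and $\varepsilon=M^{-1/2}$. Then $g_M(x,y+\sqrt Mz)=\{p(z)+\varepsilon\}/\sqrt M$ for a probability density $p$. Pointwise,
$$p+\varepsilon\le\{p+\min(\varepsilon,\varphi)\}\max(1,\varepsilon/\varphi).$$
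Apply Jensen's inequality, followed by $\min(\varepsilon,\varphi)\le\sqrt{\varepsilon\varphi}$ and $\log_+v\le\sqrt v$. We obtain
$$\mathbb E\log\frac{p(Z)+\varepsilon}{\varphi(Z)}\le\log\Big\{1+\int\min(\varepsilon,\varphi)\Big\}+\mathbb E\log_+\frac{\varepsilon}{\varphi(Z)}\le2\sqrt\varepsilon\int\sqrt\varphi\le5M^{-1/4}.$$
Since $-\mathbb E\log\varphi(Z)=\frac12\log(2\pi e)$, it follows that
$$\Lambda(M)\ge\tfrac12\log(2\pi eM)-5M^{-1/4}.\tag{A.3}$$

*Finally*, (A.2) and (A.3) give $\log(J+1/M)\ge\log(2\pi e)-2L(q)-11M^{-1/4}$. ∎

### Proof of Lemma 2

Put $v=\sigma^2+1/M$ and choose $f\in\mathcal F$ with $\mathbb E_P\{Y-f(X)\}^2\le v$. Let $k(y\mid x)=\varphi_v\{y-f(x)\}$. This is a normal mixture over $c$ of the kernels $\varphi_{1/M}\{y-f(x)-c\}$, so it is a uniform limit of members of $\mathcal Q$. Thus (2) holds with $q=k$.

Let $h_q=(k+1/M)/(q+1/M)$, and define
$$G=\sup_{q\in\mathcal Q}\Big\{\mathbb E_Qh_q-\frac1N\sum_{j\in\mathcal O}h_q(X_j,Y_j)\Big\}.$$
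We have $G\ge0$, since $h_k\equiv1$. At each point, $h_q$ is an $M^{5/2}$-Lipschitz function of the value $q\ge0$. By symmetrization and contraction, $\mathbb EG$ is at most $2M^{5/2}$ times the expected Rademacher average of $\mathcal Q$.

By convexity, that average equals the average for the single kernels. For each $f_1\in\mathcal F$,
$$\varphi_{1/M}\{y-f_1(x)\}=-\int\varphi_{1/M}'(c)\,\mathbf 1\{y<f_1(x)+c\}\,dc,\qquad\int|\varphi_{1/M}'|\le\sqrt M .$$
The indicators belong to a class of VC dimension $d$, so $\mathbb EG\le CM^3\sqrt{d/N}$. By Markov's inequality, $G\le1/M$ with the stated probability.

On this event, (2) gives $\mathbb E_Qh_{\hat q}\le1+2/M$. The entropy inequality then gives $\mathbb E_P\log h_{\hat q}\le D+2/M$. Therefore
$$L(\hat q)\le-\mathbb E_P\log k+D+2/M\le\tfrac12\log(2\pi ev)+D+2/M .\qquad∎$$

### Proof of Theorem 1

Condition on the external controls. Let $F$ be the distribution function of $Y-Y^*$ in the control arm. In the treated arm it is $F(\cdot-\tau)$. Write $a,b$ for $a_t,b_t$ at the selected $t$. For large $n$ we have $M\le\log n$.

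By (A.1), Hoeffding's inequality, a union bound over the grid, and the Dvoretzky–Kiefer–Wolfowitz inequality, the following events have probability tending to one, uniformly in $P$, $\tau$ and $\hat q$.

- (E1) $|\hat a_t-a_t|+|\hat b_t-b_t|\le n^{-1/3}$ at every grid point.
- (E2) $\hat F_0$ and $\hat F_1(\cdot+\tau)$ are uniformly within $n^{-2/5}/2$ of $F$.
- (E3) The mean of $\psi'(X_i,Y_i-\tau)$ over $\mathcal T$ is within $n^{-1/3}$ of $a$.

*Part (a).* Noncoverage requires $\hat V<\infty$. In that case, (E2) gives $\tau\in I$, so $|\tilde\tau-\tau|\le n^{-1/3}$. Let $S$ be the expression in braces in (3) with $\tilde\tau$ replaced by $\tau$. Taylor's theorem, with (A.1), (E1) and (E3), gives
$$\hat a(\hat\tau-\tau)=S+O(M^Cn^{-2/3}).$$
Put $\hat s=(\hat b+M^{-2})^{1/2}$, so that $\hat s=|\hat a|\hat V^{1/2}$ when $\hat V<\infty$. We have $\hat s\ge1/M$, and (E1) gives $\hat s^2\ge b$ for large $n$. Consequently,
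$$\frac{|\hat\tau-\tau|}{\omega\hat V^{1/2}}\le\frac{|S|}{\omega\hat s}+O(M^Cn^{-1/6}).$$

Now condition also on a pilot sample satisfying (E1). By Assumption 2, $S$ is the difference of two independent sample means from the same distribution. Thus $S/(\omega\hat s)$ is a sum of independent centered terms, each $O(M^C/\sqrt n)$, with total variance at most $1+o(1)$.

By Lindeberg's theorem, along any sequence of models and conditioning values, every subsequential limit of $S/(\omega\hat s)$ is a centered normal law with variance at most one. This proves (a).

*Part (b).* Here $M\to\infty$ and $M^4\sqrt{d/N}\to0$. The event of Lemma 2 therefore has probability tending to one uniformly. We work on this event and on (E1) and (E2).

By (A.1) and (E1), the reciprocal of the minimum in Step 2 is within $O(M^Cn^{-1/3})$ of the supremum in Lemma 1. By Lemmas 1 and 2, that supremum is at least $\sigma^{-2}e^{-2D}-o(1)$. In particular $\hat a\ne0$. Since $\tau\in I$, it remains to show that $I$ is short enough.

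The density of $F$ is $u\mapsto\mathbb E_P\,\hat q(Y-u\mid X)$, which is $M$-Lipschitz. By Jensen's inequality, its value at zero is at least $e^{-L(\hat q)}-1/M$. For large $n$ this exceeds a constant $c=c(\sigma,D)>0$. For any $s\in I$, (E2) now gives
$$2n^{-2/5}\ge\sup_u|F(u+s-\tau)-F(u)|\ge F(|s-\tau|)-F(0)\ge\frac c2\min\Big\{|s-\tau|,\frac c{2M}\Big\}.$$
For large $n$ this forces $|s-\tau|\le4n^{-2/5}/c$. Hence $I$ is shorter than $n^{-1/3}$. ∎

### Proof of Theorem 2

*Upper bounds.* In case (ii), Theorem 1 gives, for every $z>0$,
$$\limsup_n\ \sup_{\mathcal M(\sigma,D)}\mathbb P(|\hat\tau-\tau|>z\omega)\le\mathbb P(\sigma e^D|Z|>z).$$
Integrating against the finite measure $d\ell(z)$ bounds the risk.

In case (i), remove $\lceil\sqrt{nd}\rceil=o(n)$ controls from the trial and use them as the external sample. Their number divided by $d$ diverges, so Theorem 1 applies with $D=0$. In case (iii) there is nothing to prove.

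*Lower bounds.* Choose points $x_1,\dots,x_d$ at which the members of $\mathcal F$ take arbitrary values. Let $X$ be uniform on these points. Fix $B>0$ and $w\ge\sigma^2$, and consider independent priors
$$\theta_j\sim N(0,w-\sigma^2),\qquad\mu_a\sim N(0,B/n_a).$$
Let $Y(a)\mid X=x_j\sim N(\mu_a+\theta_j,\sigma^2)$, so that $\tau=\mu_1-\mu_0$.

In case (ii), take $\sigma^2<w<\sigma^2e^{2D}$. Let $Q$ be the product of the law of $X$ and $N(0,w)$. The external controls are then uninformative. Moreover,
$$\mathrm{KL}(P\|Q)=\frac12\log\frac w{\sigma^2}+\frac12\bigg\{\frac{\sigma^2+d^{-1}\sum_j(\mu_0+\theta_j)^2}{w}-1\bigg\}.$$
In prior probability this tends to $\frac12\log(w/\sigma^2)<D$. Since $\ell$ is bounded, the minimax risk is at least the Bayes risk minus $o(1)$.

Reveal $\theta_j$ at every point visited by more than one trial unit. This can only lower the Bayes risk. The expected number of units at such points is at most $n^2/d=o(n)$. Each of them observes its arm's $\mu_a$ with independent normal noise of variance $\sigma^2$. Every other unit observes it with independent normal noise of variance $w$.

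The posteriors of $\mu_0,\mu_1$ are therefore independent and normal, with precisions $n_a\{1/B+1/w+o_{\mathbb P}(1)\}$. For a normal posterior, the mean minimizes the expected loss by Anderson's lemma. The Bayes risk thus tends to
$$\mathbb E\,\ell\{(1/B+1/w)^{-1/2}Z\}.\tag{A.4}$$
Let $B\to\infty$ and $w\uparrow\sigma^2e^{2D}$.

Case (i) follows from the same calculation with $w=\sigma^2$, where nothing needs to be revealed.

In case (iii), take $Q=P$ and any $w>\sigma^2$. Reveal $\mu_0$, and reveal $\theta_j$ at the points visited more than once in the combined sample. The expected number of treated units at these points is at most $n(n+N)/d=o(n)$. The posterior of $\tau/\omega$ is normal, with variance tending to $(1-\gamma)/(1/B+1/w)$. Let $B,w\to\infty$. ∎

### Proof of Propositions 1 and 2

Let $X$ be uniform on $x_1,\dots,x_d$ as above, and put $k=\lfloor(1-\alpha)d\rfloor$. For $j\le k$, let $\theta_j=\pm\Delta$ with independent fair signs. For $j>k$, let $\theta_j=0$. Under $P$, let $Y\mid X=x_j\sim N(\theta_j,\sigma^2)$. Define
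$$Q=\frac1{d+k}\bigg[\sum_{j\le k}\delta_{x_j}\otimes\{N(\Delta,\sigma^2)+N(-\Delta,\sigma^2)\}+\sum_{j>k}\delta_{x_j}\otimes N(0,\sigma^2)\bigg].$$
This law does not depend on the signs, and $Q\ge P/(2-\alpha)\ge\alpha P$.

*Proposition 1.* Take $\tau=0$. Let $\mathcal U$ be the set of indices $j\le k$ not visited by the trial, so that $|\mathcal U|\ge k-n$. Given all data, their signs remain independent and fair. We have
$$\mathrm{Var}_P\{Y-\hat m(X)\}\ge\frac1d\min_c\sum_{j\in\mathcal U}\{\theta_j-\hat m(x_j)-c\}^2 .$$
The minimum is the squared norm of a projection of rank $|\mathcal U|-1$. The conditional expectation of the right side is therefore at least $\Delta^2(k-n-1)/d$. Let $\Delta\to\infty$.

*Proposition 2.* Let $f_0(x_j)=\theta_j$, and compare two priors. Under the first, $f_1=f_0$. Under the second, $f_1$ is obtained by changing each value $-\Delta$ to $\Delta$ independently with probability $\delta=1/(2\sqrt n)$.

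The ATE is zero under the first prior and $(1-\alpha)\Delta\delta\{1+o_{\mathbb P}(1)\}$ under the second. For a large fixed $\Delta$, the latter exceeds $2z\omega$ with probability tending to one. Also $\mathbb E(f_1-f_0)^2=2\Delta\tau=O_{\mathbb P}(n^{-1/2})$, so both priors concentrate on the stated class.

With probability $1-O(n^2/d)$, the trial covariates are distinct. Given distinct covariates, the two data laws differ only in that at most $n$ independent signs are positive with probability $(1+\delta)/2$ instead of $1/2$. Their divergence is at most $n\delta^2=1/4$.

By Pinsker's inequality, the total variation distance is at most $8^{-1/2}+o(1)$. The two error probabilities therefore sum to at least $1-8^{-1/2}-o(1)$, which exceeds $1/2$ for large $n$. ∎

### Proof of Theorem 3

Fix $0<\beta<\alpha$ and $\rho>(1-\beta^2)/(2\beta)$. Call a nondegenerate Gaussian law $P'$ *$K$-plausible* if there is a set $\mathcal S\subset\mathcal O$, with $|\mathcal S|\ge\beta N$, whose empirical law is within $1/K$ of $P'$ on every intersection of at most $K$ closed halfspaces. Write $\theta'$ and $\sigma'^2$ for the regression slope and residual variance of $P'$.

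Build a subspace $\mathcal V\subset\mathbb R^{d-1}$ greedily, starting from $\{0\}$. While some $K$-plausible $P'$ with rational parameters satisfies
$$\min_{u\in\mathcal V}\mathrm{Var}_{P'}\{(\theta'-u)^\top X\}>\rho^2\sigma'^2,$$
take the first such law in a fixed enumeration and enlarge $\mathcal V$ by $\theta'$.

**Lemma A.1.** There is $K=K(\beta,\rho)$ such that this construction stops in fewer than $K$ steps, for every dimension and every dataset.

*Proof.* Suppose not. Then for every $K$ some dataset yields laws $P_1,\dots,P_K$ with sets $\mathcal S_1,\dots,\mathcal S_K$. Let $W_i(x,y)$ be the regression residual of $P_i$, which has law $N(0,\sigma_i^2)$ under $P_i$. If $U$ is a convex combination of $\{W_j:j<i\}$, then $U-W_i$ is an affine function of $x$. Hence, under $P_i$,
$$U-W_i\ \text{is independent of}\ W_i,\qquad\mathrm{Var}(U-W_i)\ge\rho^2\sigma_i^2 .\tag{A.5}$$
This property is inherited by sublists.

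*First*, we pass to a limit. By the Cauchy–Schwarz inequality, among any $\lceil2/\beta\rceil$ of the sets $\mathcal S_i$, some two share at least $\beta^2N/2$ points. By Ramsey's theorem, there is a sublist, of length diverging with $K$, in which every pair does so. Retain only this sublist.

Choose $c$ with $\mathbb P(|Z|>c)=\beta^2/4$. Plausibility and overlap give, for all $i,j$ and large $K$,
$$P_i(|W_j|\le c\sigma_j)\ge\beta^2/2-\beta^2/4-2/K\ge\beta^2/8 .$$
Since $W_j$ is normal under $P_i$, this implies $\mathbb E_{P_i}W_j^2\le C_\beta\sigma_j^2$. We also have $\sigma_i^2\le\mathbb E_{P_i}W_j^2$. Rescale so that $\sigma_1=1$. All these second moments are then bounded, and all $\sigma_i$ are bounded away from zero.

Map each dataset into the compact space $[-\infty,\infty]^{\mathbb N}$ by $(W_1,W_2,\dots)$, padding with zeros. Let $K\to\infty$ along a diagonal subsequence. The image of each $P_i$ converges to a Gaussian law on $\mathbb R^{\mathbb N}$, again denoted by $P_i$. The empirical law on $\mathcal S_i$ has the same limit, since their finite-dimensional distribution functions eventually differ by at most $1/K$.

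The empirical law of the whole dataset also converges along a subsequence. Let $Q$ be its limit restricted to $\mathbb R^{\mathbb N}$. Then $Q$ has mass at most one, and $\beta P_i\le Q$ for all $i$. The moment bounds and (A.5) persist for the coordinates $W_j$.

*Second*, we reduce to two dimensions. The densities $dP_i/dQ$ are bounded by $1/\beta$. Along a subsequence they converge weakly in $L^2(Q)$, so $P_i\to\bar P$ on every measurable set. The law $\bar P$ is Gaussian, and the $W_j$ are bounded in $L^2(\bar P)$.

Along a further subsequence, $W_i$ converges weakly in $L^2(\bar P)$ to some $U_\infty$. By Mazur's lemma, there are convex combinations $U_i$ of $\{W_j:j<i\}$ that converge to $U_\infty$ in norm. Then $T_i=U_i-W_i$ converges weakly to zero in $L^2(\bar P)$. We may assume that its variance under $\bar P$ tends to some $r^2$.

For every $h\in L^1(\bar P)$ and $t\in\mathbb R$,
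$$\mathbb E_{\bar P}\big[h\,e^{\mathrm itT_i}\big]\to e^{-t^2r^2/2}\,\mathbb E_{\bar P}h .\tag{A.6}$$
Indeed, let $h=e^{\mathrm iW}$ with $W$ a finite linear combination of coordinates. Then (A.6) follows from joint normality, because the mean of $T_i$ and its covariance with $W$ tend to zero. Such functions $h$ span a dense subspace of $L^1(\bar P)$.

Let $Q_0$ be the restriction of $Q$ to $E=\{d\bar P/dQ>0\}$, so that $Q_0\ll\bar P$. Apply (A.6) with $h=(dQ_0/d\bar P)e^{\mathrm isU_\infty}$, and use that $U_i\to U_\infty$ in $Q_0$-measure. It follows that the image of $Q_0$ under $(U_i,T_i)$ converges weakly to $\nu\otimes N(0,r^2)$, where $\nu$ has mass at most one.

The law of $(U_i,T_i)$ under $P_i$ has a Gaussian subsequential limit $G$. Since $P_i(E)\to1$,
$$\beta G\le\nu\otimes N(0,r^2).\tag{A.7}$$
Let $(U,T)\sim G$. By (A.5), $T$ and $U-T$ are independent. Their variances $\xi^2$ and $\varsigma^2$ satisfy $\xi\ge\rho\varsigma>0$. Thus $G$ has a density, and $r>0$.

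*Finally*, we compute the mass that (A.7) requires. The correlation of $U$ and $T$ is $\kappa=\xi/(\xi^2+\varsigma^2)^{1/2}$. Given $U$, the variable $T$ is normal with variance $v=\xi^2(1-\kappa^2)$ and a mean $m(U)$. This mean is itself normal with variance $\xi^2\kappa^2$.

Compare Lebesgue densities in (A.7), use continuity in $t$, and integrate over the first coordinate. This gives
$$\frac1\beta\ge\mathbb E\,\sup_t\frac{\varphi_v\{t-m(U)\}}{\varphi_{r^2}(t)} .$$
Finiteness requires $r^2>v$. The supremum then equals $(r/\sqrt v)\exp[m(U)^2/\{2(r^2-v)\}]$. Its expectation is finite only if $r>\xi$, and it is smallest when $m(U)$ is centered. With $x=r^2/\xi^2-1>0$, we get
$$\frac1{\beta^2}\ge\frac{r^2}{v}\cdot\frac{r^2-v}{r^2-\xi^2}=\frac{1+\kappa^2+x+\kappa^2/x}{1-\kappa^2}\ge\frac{1+\kappa}{1-\kappa}.$$
Hence $\kappa\le(1-\beta^2)/(1+\beta^2)$. It follows that $\xi/\varsigma=\kappa/\sqrt{1-\kappa^2}\le(1-\beta^2)/(2\beta)<\rho$, a contradiction. ∎

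*Upper bound.* Fix $K$ as in Lemma A.1, and write $Q=\alpha P+(1-\alpha)H$. With probability tending to one uniformly, at least $\beta N$ external controls are drawn from $P$. Intersections of $K$ halfspaces have VC dimension $O_K(d)=o(N)$. With probability tending to one, the empirical law of these controls is therefore within $1/(2K)$ of $P$ on all such sets.

On this event, all Gaussian laws sufficiently near $P$ are $K$-plausible. Let $\theta$ be the slope of $P$. The stopping rule and continuity give $\min_{u\in\mathcal V}\mathrm{Var}_P\{(\theta-u)^\top X\}\le\rho^2\sigma^2$.

In the trial, regress $Y$ on an intercept, $A$, and the scores $u^\top X$ for $u$ in a basis of $\mathcal V$. Given the external controls, this is a correctly specified Gaussian linear model. It has fewer than $K$ scores and error variance at most $\sigma^2(1+\rho^2)$.

Given the scores, the coefficient of $A$ is normal with mean $\tau$ and variance at most $\omega^2\sigma^2(1+\rho^2)\{1+o_{\mathbb P}(1)\}$. By affine invariance, the law of the last factor depends only on $n_0,n_1$ and $\dim\mathcal V$, so the bound is uniform. Let $\beta\uparrow\alpha$ and $\rho\downarrow(1-\alpha^2)/(2\alpha)$. Then $1+\rho^2\to(\alpha+\alpha^{-1})^2/4$.

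*Lower bound.* Fix $0<\lambda_1<\lambda_2<1$ with $\lambda_1\lambda_2>\alpha^2$, and let $Q=N(0,I_d)$. For a unit vector $v\in\mathbb R^{d-1}$, define a centered Gaussian law $P_v$ as follows. The pair $(v^\top X,Y)$ has covariance eigenvalues $\lambda_1,\lambda_2$, with eigenvectors $(1,-1)$ and $(1,1)$. The part of $X$ orthogonal to $v$ is standard normal and independent of this pair.

Under $P_v$, the variance of $Y$ is $w=(\lambda_1+\lambda_2)/2$ and the residual variance is $\lambda_1\lambda_2/w$. By rescaling $Y$, it suffices to treat $\sigma^2=\lambda_1\lambda_2/w$. If $Y$ is shifted by $\mu_0$, the density ratio to $Q$ is at most $(\lambda_1\lambda_2)^{-1/2}\exp[\mu_0^2/\{2(1-\lambda_2)\}]$. This is below $1/\alpha$ for small $\mu_0$.

Let $v$ be uniform on the sphere, and let $\mu_a\sim N(0,B/n_a)$ independently. Let arm $a$ follow $P_v$ with $Y$ shifted by $\mu_a$. This prior concentrates on $\mathcal G(\sigma,\alpha)$, and the external controls are uninformative.

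An orthogonal transformation within each arm splits the trial into two parts. The first, denoted by $\mathcal H$, consists of $n-2$ independent draws from $P_v$. The second consists of two further draws from $P_v$, with outcomes shifted by $\sqrt{n_0}\,\mu_0$ and $\sqrt{n_1}\,\mu_1$.

Let $v'$ be a conditionally independent copy of $v$ given $\mathcal H$. The mutual information between $v$ and $v'$ is at most that between $v$ and $\mathcal H$. The latter is at most $n\,\mathrm{KL}(P_v\|Q)\le n\log(1/\alpha)=o(d)$. For independent uniform vectors, the event $|\langle v,v'\rangle|>\varepsilon$ has probability at most $2e^{-(d-1)\varepsilon^2/2}$. Apply the entropy inequality to $(d-1)\varepsilon^2/2$ times its indicator. This shows that $\langle v,v'\rangle\to0$ in probability.

Let $h_v=dP_v/dQ$. Then $\mathbb E_Qh_vh_{v'}=k(\langle v,v'\rangle)$ for a bounded continuous function $k$ that does not depend on $d$. The function $h_\infty=\mathbb E_Q(h_v\mid Y)$ is the density of $P_\infty=N(0,I_{d-1})\otimes N(0,w)$ with respect to $Q$. It satisfies $\mathbb E_Qh_vh_\infty=\mathbb E_Qh_\infty^2=k(0)$. Therefore
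$$\mathbb E\,\big\|\mathbb E(h_v^{\otimes2}\mid\mathcal H)-h_\infty^{\otimes2}\big\|^2_{L^2(Q^{\otimes2})}=\mathbb E\,k(\langle v,v'\rangle)^2-k(0)^2\to0 .$$

Up to vanishing total variation, the only information about $(\mu_0,\mu_1)$ thus consists of two independent observations $N(\sqrt{n_a}\,\mu_a,w)$. The Bayes risk tends to (A.4). Let $B\to\infty$, and then let $\lambda_2\uparrow1$ and $\lambda_1\lambda_2\downarrow\alpha^2$. Since
$$\frac w{\sigma^2}=\frac{(\lambda_1+\lambda_2)^2}{4\lambda_1\lambda_2}\longrightarrow\Big(\frac{\alpha+\alpha^{-1}}2\Big)^2,$$
the lower bound matches the upper bound. ∎
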